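# Robust maximum hands-off control over long horizons: feasibility, cost, and pulse count for an uncertain unstable pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-horizon behaviour of robust maximum hands-off control for the plant $\dot x=\alpha x+u$, $|u|\le1$, whose pole is only known to lie in $[a,b]$, $0<a<b$, and whose terminal state must lie in $[-\varepsilon,\varepsilon]$. Although the control is open loop, the radius of the set of feasible initial states does not decay exponentially with the horizon $T$. It is asymptotic to $\Lambda/(\kappa T)$, where $\kappa$ is given by complete elliptic integrals of modulus $a/b$ and $\Lambda$ by the planar $L^1$ Nikolskii constant. From an initial state at a fixed proper fraction of this radius, the sparsest control is active for a total time of order $1/T$, consists of $(1+o(1))\,T\operatorname{agm}(b+a,b-a)/\pi$ pulses, and is off over an explicit final fraction of the horizon. The least number of scenarios that reproduces the optimal value is within two of the number of pulses. In any dimension, if the input vector is known, the target is a bounded neighbourhood of the origin, and the controllable unstable eigenvalues cover an arc, then the feasible radius along the input vector has exact order $1/T$.

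## §1. Introduction

A maximum hands-off control performs a transfer while keeping the actuator off for as long as possible [NQN16]. Ganguly and Kashima [GK26] formulated a robust version in continuous time, in which one input must bring every member of a compact family of linear plants into a target set. Using Vinter's minimax maximum principle [Vin05], they proved that the $L^0$ and $L^1$ problems are equivalent under normality and a nondegeneracy condition. They also showed that, after the control is discretized, finitely many scenarios give the exact value. Related work treats polytopic uncertainty in discrete time [KBN18], infinite-dimensional plants [IN25], and computation in the presence of noise [GADNC26].

**Motivation, theme, and contributions:** In [GK26] the horizon is fixed and feasibility is a hypothesis. The benchmark plant there is unstable, and the control is open loop. For a known unstable plant a long horizon costs nothing, since one can reach the origin and let go. For a continuum of plants this strategy is unavailable, and every residual error grows exponentially. This suggests the following question.

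> *For how long can one input hold a continuum of unstable plants, and what does the sparsest such input look like?*

We answer it asymptotically, with sharp constants, for the scalar plant $\dot x=\alpha x+u$ with $\alpha\in[a,b]\subset(0,\infty)$ and target $[-\varepsilon,\varepsilon]$. Below, $K$ and $E$ are the complete elliptic integrals of modulus $k=a/b$.

1. The feasible initial states form an interval $[-R_T,R_T]$ with
$$R_T\sim\frac{\Lambda}{\kappa T},\qquad \kappa=2b^2\Bigl(\frac{2E}{K}-1+k^2\Bigr),$$
where $\Lambda$ is an absolute constant. For initial states at a fixed proper fraction of $R_T$, the optimal cost multiplied by $\kappa T$ has a limit that does not depend on $a$, $b$ or $\varepsilon$ (Theorem 3.5).

2. Unless the initial state is exponentially close to $0$ or to $\pm R_T$, the optimal control has
$$(1+o(1))\,\frac{\operatorname{agm}(b+a,\,b-a)}{\pi}\,T$$
pulses, where $\operatorname{agm}$ is the arithmetic–geometric mean. The same formula counts the worst-case plants and the scenarios needed for the exact value. We also find the limiting density of the pulses and show that the final off period occupies the limiting fraction $(K-E)/(kK)$ of the horizon (Theorem 3.7).

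3. In any dimension, suppose that $B,AB,\dots,A^{j-1}B$ do not depend on the parameter, the target is a bounded neighbourhood of the origin, and the controllable unstable eigenvalues cover an arc. Then the feasible set within the span of these vectors is comparable to a box with sides $T^{-1},\dots,T^{-j}$ (Theorem 3.9). The sharp constants of item 1 carry over to plants with a single real unstable mode that start along the input vector (Corollary 3.10).

**Placement of our results:** To our knowledge, earlier long-horizon results on these problems concern known plants. They include the turnpike property of hands-off control [SN20] and the switching density of time-optimal control [DOM26]. For a known plant with real spectrum the number of switchings is bounded, and linear growth in $T$ comes from complex modes. Here linear growth occurs for a first-order plant, and uncertainty alone causes it. Ensemble controllability theory uses analyticity in the parameter and polynomial approximation [BCR10, HS14], but addresses which states can be reached or approximated rather than the rates above.

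Our tools come from approximation theory. Lemma 3.3 is an analogue of the weighted Bernstein–Walsh inequality [ST97]. Lemma 3.4 uses the standard construction of peak functions from Hörmander's $\bar\partial$-estimate. The passage to an extremal problem for entire functions follows an idea used for polynomial Nikolskii constants [LL15, DGT21]. The equivalence argument in Proposition 3.1 is that of [NQN16, GK26].

The problem is set up in §2. The scalar plant is treated in §3.1 and higher dimensions in §3.2. Examples and limitations are discussed in §4.

## §2. The central problem

**Notation.** We write $y_+=\max(y,0)$. Square roots are principal, so $\operatorname{Re}\sqrt z$ is continuous and nonnegative on $\mathbb C$. The letters $C,c$ denote positive constants that do not depend on $T$ and may change from line to line. The Lebesgue measure of $\{u\neq0\}$ is $\|u\|_0$, and controls that agree a.e. are identified.

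Following [GK26], consider
$$\dot x(t;\alpha)=A(\alpha)x(t;\alpha)+B(\alpha)u(t),\qquad x(0;\alpha)=\bar x\in\mathbb R^d,\tag{1}$$
with these data:

- **(1-a)** The parameter $\alpha$ ranges over a compact set $\mathsf P$, on which $A$ and $B$ are continuous.
- **(1-b)** The control $u:[0,T]\to[-1,1]$ is measurable and does not depend on $\alpha$.
- **(1-c)** The target $\mathsf C$ is compact and convex, with $0$ in its interior.

The robust maximum hands-off problem is
$$V_T(\bar x)=\inf\bigl\{\|u\|_0:\ x(T;\alpha)\in\mathsf C\text{ for all }\alpha\in\mathsf P\bigr\}.\tag{2}$$
Its *relaxation* has $\|u\|_1$ in place of $\|u\|_0$. The set of initial states for which (2) is feasible is $\mathbb X_T$. The *scalar problem* is the case
$$\dot x=\alpha x+u,\qquad \mathsf P=[a,b],\quad 0<a<b,\qquad \mathsf C=[-\varepsilon,\varepsilon],\quad\varepsilon>0.\tag{3}$$

### §2.1. The constants

Put $k=a/b$, $k'=\sqrt{1-k^2}$ and $\Delta(\theta)=\sqrt{1-k^2\sin^2\theta}$. Let $K=\int_0^{\pi/2}d\theta/\Delta$ and $E=\int_0^{\pi/2}\Delta\,d\theta$. Define
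$$\kappa=2b^2\Bigl(\frac{2E}K-k'^2\Bigr),\qquad \omega=\frac b{2K}=\frac{\operatorname{agm}(b+a,b-a)}\pi,\qquad \vartheta=\frac{K-E}{kK}.\tag{4}$$
The second expression for $\omega$ is Gauss's formula for $K$.

Since $k'^2K<E<K$, the number $\gamma=1-k'^2K/E$ lies in $(0,k^2)$. The map
$$w(\zeta)=\frac{\zeta-\gamma/\zeta}{1-\gamma}\tag{5}$$
takes $[k,1]$ increasingly onto $[\vartheta,1]$. We define a density $\rho$ that vanishes outside $[\vartheta,1)$ by
$$\rho(w(\zeta))=\frac b\pi\sqrt{\frac{\zeta^2-k^2}{1-\zeta^2}},\qquad k\le\zeta<1.$$

Let $\mathcal E$ be the space of entire functions $F$ that are real on $\mathbb R$ and satisfy $|F(\tau)|\le C_F\,e^{\operatorname{Re}\sqrt{-\tau}}$ on $\mathbb C$. An example is $\cos\sqrt\tau$. Put
$$\Lambda=\inf_{F\in\mathcal E,\ F(0)=1}\int_0^\infty|F|\,d\tau,\qquad \Phi(\xi)=\sup_{F\in\mathcal E}\Bigl(\xi F(0)-\int_0^\infty(|F|-1)_+\,d\tau\Bigr).\tag{6}$$
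Neither quantity involves the plant.

The functions $y\mapsto F(|y|^2)$ are the bounded real radial functions of spherical exponential type at most one on $\mathbb R^2$. Translating and averaging over rotations gives $\Lambda=4/\mathcal L^*(2)$, where $\mathcal L^*(2)$ is the normalized Nikolskii constant of [DGT21]. The bounds stated there imply $10.4<\Lambda<14.2$. See [GRR26, Gor26] for recent work on this constant.

## §3. Main results

The results fall into two parts: sharp asymptotics for the scalar problem, and extensions to higher dimensions.

### §3.1. The scalar plant: duality, feasibility, and pulse count

We proceed in the following order.

- Proposition 3.1 gives the dual problem and relates pulses to scenarios.
- Lemma 3.2 constructs a subharmonic function $v$. Lemmas 3.3 and 3.4 show that $v$ is the maximal growth rate of switching functions.
- Theorem 3.5 obtains the feasible radius and the cost from the behaviour of $v$ at one point.
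- Theorem 3.7 obtains the pulses from the Laplacian of $v$.

Let $\mathcal M$ be the space of finite real measures on $[a,b]$ with the total variation norm, and put $f_\mu(z)=\int e^{\alpha z}\,d\mu(\alpha)$. In terms of the time to go $s=T-t$, the terminal state of (3) is
$$X_u(\alpha)=\bar x e^{\alpha T}+\int_0^Te^{\alpha s}u(T-s)\,ds.$$
The dual objective is
$$D(\mu)=\bar xf_\mu(T)-\varepsilon\|\mu\|-\int_0^T(|f_\mu|-1)_+\,ds.$$
A *pulse* of a control is a maximal open interval on which it equals $+1$ a.e., or equals $-1$ a.e.

**Proposition 3.1.** *Consider the scalar problem (3).*

*(a) We have $\mathbb X_T=[-R_T,R_T]$, where*
$$R_T=\inf\Bigl\{\varepsilon\|\mu\|+\int_0^T|f_\mu|\,ds:\ \mu\in\mathcal M,\ f_\mu(T)=1\Bigr\}.\tag{7}$$

*(b) Let $\varepsilon e^{-bT}<\bar x<R_T$. Then (2) and its relaxation have the same unique solution $u^*$, and $V_T(\bar x)=\max_{\mathcal M}D$. Every maximizer $\mu$ satisfies*
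$$u^*(T-s)=-\operatorname{sgn}f_\mu(s)\,\mathbf 1_{\{|f_\mu(s)|>1\}}\ \text{ a.e.},\qquad \int X_{u^*}\,d\mu=\varepsilon\|\mu\|.\tag{8}$$
*In particular, $\mu$ is supported on the set $\mathsf W=\{\alpha\in[a,b]:|X_{u^*}(\alpha)|=\varepsilon\}$ of worst-case plants.*

*(c) In the setting of (b), let $N$ be the number of pulses of $u^*$. Let $S$ be the least cardinality of a subset of $[a,b]$ whose constraints alone give the relaxation the value $V_T(\bar x)$. Then*
$$N\le S\le\#\mathsf W\le N+2.$$
*Moreover, at most two pairs of consecutive pulses have equal signs.*

*Proof.* (a) The set of all $X_u$ is convex. It is compact in the space of continuous functions on $[a,b]$, by weak$^*$ compactness and the Arzelà–Ascoli theorem. By Hahn–Banach, it meets the closed ball of radius $\varepsilon$ if and only if
$$\bar xf_\mu(T)-\int_0^T|f_\mu|\,ds=\min_u\int X_u\,d\mu\le\varepsilon\|\mu\|\qquad\text{for all }\mu\in\mathcal M.$$
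This is (a).

(b) The relaxation has a solution [GK26, Theorem 3.1]. Multiplying a control that is feasible for $R_T$ by $\bar x/R_T$ gives a strictly feasible control for $\bar x$. Lagrange duality under Slater's condition [Lue69, §8.6], applied to the constraints $\pm X_u\le\varepsilon$, shows that the relaxed value equals $\max D$ and that this maximum is attained.

For any $u$ and $\mu$ we have
$$\|u\|_1-D(\mu)=\int_0^T\Bigl(|u(T-s)|+f_\mu(s)u(T-s)+(|f_\mu(s)|-1)_+\Bigr)ds+\Bigl(\varepsilon\|\mu\|-\int X_u\,d\mu\Bigr).\tag{9}$$
The integrand is nonnegative. So is the last bracket, provided $|X_u|\le\varepsilon$ on $\operatorname{supp}\mu$. Both therefore vanish for an optimal pair.

The entire function $f_\mu$ tends to $0$ at $-\infty$, so $|f_\mu|=1$ at only finitely many points of $[0,T]$. This gives (8) and uniqueness for the relaxation. Every feasible $u$ satisfies $\|u\|_0\ge\|u\|_1\ge\|u^*\|_1=\|u^*\|_0$. Hence $u^*$ is also the unique solution of (2).

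(c) We use the Descartes–Laguerre rules [PS, Part V, Problems 77 and 80]. A nontrivial real sum of $m$ exponentials has at most $m-1$ real zeros. The Laplace transform of a nontrivial function with $n$ sign changes has at most $n$ real zeros.

The zero control is infeasible, so $N\ge1$. Let $n\le N-1$ be the number of sign changes of $u^*$, and write $X=X_{u^*}$. The function
$$\frac d{d\alpha}\bigl(e^{-\alpha T}X'(\alpha)\bigr)=-\int_0^Tt(T-t)e^{-\alpha t}u^*(t)\,dt$$
has at most $n$ real zeros, so $X'$ has at most $n+1$. Every point of $\mathsf W\cap(a,b)$ is a zero of $X'$. Thus $\#\mathsf W\le n+3\le N+2$. A maximizer of $D$ is supported on $\mathsf W$, so (9) gives $S\le\#\mathsf W$.

Duality for an exact set of $S$ scenarios gives a maximizer $\mu$ of $D$ with at most $S$ atoms. By (8), the set $\{s\in\mathbb R:|f_\mu(s)|>1\}$ has at least $N$ components. At most one is unbounded, and each bounded component contains a zero of $f_\mu'$. Hence $N-1\le S-1$.

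Finally, $N\le n+3$ says that at most two of the $N-1$ consecutive pairs have equal signs. ∎

Every switching function satisfies $|f_\mu(z)|\le\|\mu\|e^{h(z)}$, where
$$h(z)=\max(a\operatorname{Re}z,\ b\operatorname{Re}z).$$
The next lemma constructs the function that replaces $h$ once $f_\mu$ is also bounded on $[0,T]$. Put
$$I=[\vartheta,1],\qquad \Sigma=\Bigl\{iy:\ y\in\mathbb R,\ |y|\ge\frac{2\sqrt\gamma}{1-\gamma}\Bigr\},\qquad\Omega=\mathbb C\setminus(I\cup\Sigma).$$
The open set $\Omega$ is connected.

**Lemma 3.2.** *There is a continuous subharmonic function $v$ on $\mathbb C$, harmonic in $\Omega$, with the following properties.*

*(a) $v\le h$, and $v-h\to0$ at infinity.*

*(b) $v=0$ on $I\cup\Sigma$, and $v<0$ on $[0,\vartheta)$.*

*(c) $v$ is $\frac12$-Hölder on bounded sets, and $v(1+z)=(1+o(1))\operatorname{Re}\sqrt{\kappa z}$ as $z\to0$.*

*(d) The Riesz measure $\frac1{2\pi}\nabla^2v$ has density $\rho$ on $I$, and $\int_I\rho=\omega$.*

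*Proof.* *Construction.* The map (5) takes $\{\operatorname{Re}\zeta>0\}$ conformally onto $\mathbb C\setminus\Sigma$. There, $\operatorname{Im}w$ has the sign of $\operatorname{Im}\zeta$, and $\operatorname{Re}w$ has the sign of $|\zeta|^2-\gamma$. Define
$$p(\zeta)=b\sqrt{1+\frac{k'^2}{\zeta^2-1}},\qquad G(\zeta)=a\,w(\zeta)+\int_0^\zeta(p-a)\,w'\,d\zeta.$$
The function $p$ is even and holomorphic off $\pm[k,1]$. It satisfies $\operatorname{Re}p>0$, $p(0)=a$ and $p(\infty)=b$. In particular the integrand is regular at $0$, and $G$ is odd near $0$.

The boundary values of $p$ on $(k,1)$ are imaginary. Hence $\operatorname{Re}G$ is single-valued on the slit half-plane, and it extends continuously to the slit $[k,1]$ with a constant value. On the imaginary axis $p$ and $w'$ are real, so $\operatorname{Re}G=0$ there.

To find the value on the slit, put $\zeta=k\sin\theta$ with $0<\theta\le\pi/2$. Then
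$$G=\frac b{1-\gamma}\Bigl[\int_0^\theta\Bigl((1-\gamma)\Delta-\frac{k'^2}\Delta\Bigr)d\theta-\gamma\,\Delta\cot\theta\Bigr].$$
Indeed, both sides are odd in $\theta$. Since $(\Delta\cot\theta)'=-\Delta-\cot^2\theta/\Delta$, both have derivative $b(k^2\cos^2\theta+\gamma\cot^2\theta)/((1-\gamma)\Delta)$. At $\theta=\pi/2$ the bracket equals $(1-\gamma)E-k'^2K=0$.

Therefore $v(w(\zeta))=\operatorname{Re}G(\zeta)$ defines a continuous function on $\mathbb C$. It vanishes on $I\cup\Sigma$ and is harmonic in $\Omega$, where $v_x-iv_y=p$.

*Proof of (a) and (b).* As $\zeta\to0$, we have $G-aw\to0$. As $\zeta\to\infty$, we have $(G-bw)'=O(\zeta^{-2})$. So $\operatorname{Re}(G-bw)$ has a limit, and the imaginary axis shows that this limit is $0$. Hence $v-h\to0$ at infinity.

In the open first quadrant $\operatorname{Im}p<0$, and in the fourth $\operatorname{Im}p>0$. Thus $v(x+iy)$ is nondecreasing in $|y|$. Its limit as $|y|\to\infty$ is $h(x)$, which proves (a). Since $v_x=\operatorname{Re}p>0$ on $[0,\vartheta)$, we obtain (b).

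*Subharmonicity.* Across $I$, the derivative $v_y$ jumps by $2|p|=2\pi\rho$. The right and left sides of a point of $\Sigma$ correspond to $\zeta=i\tau$ and $\zeta=i\gamma/\tau$ with $|\tau|\ge\sqrt\gamma$. Since $p(i\tau)$ increases with $|\tau|$, the jump of $v_x$ across $\Sigma$ is nonnegative. The four endpoints are removable and carry no mass, because $v$ is continuous. So $v$ is subharmonic, and its Riesz measure has density $\rho$ on $I$.

*Proof of (c).* The bound $|\nabla v|=|p|\le C(1+|w-1|^{-1/2})$ gives Hölder continuity. As a function of $w$, $p^2$ has a simple pole at $w=1$ with residue
$$\frac{b^2k'^2}2\cdot\frac{1+\gamma}{1-\gamma}=\frac\kappa4.$$
Hence $v(1+z)=\operatorname{Re}g(\sqrt z)$, where $g$ is odd and holomorphic near $0$, has real coefficients, and satisfies $g'(0)=\sqrt\kappa$. Since $\operatorname{Re}g$ vanishes on the imaginary axis, the asymptotic formula follows.

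*Proof of (d).* Let $K',E'$ be the complete elliptic integrals of modulus $k'$. The integrals of $1$, $\zeta^2$ and $k^2\zeta^{-2}$ over $(k,1)$ against $d\zeta/\sqrt{(\zeta^2-k^2)(1-\zeta^2)}$ are $K'$, $E'$ and $E'$. Consequently
$$\int_I\rho=\frac b{\pi(1-\gamma)}\int_k^1\frac{(\zeta^2-k^2)(1+\gamma\zeta^{-2})}{\sqrt{(\zeta^2-k^2)(1-\zeta^2)}}\,d\zeta=\frac b\pi\Bigl(E'-\frac{K-E}KK'\Bigr).$$
By Legendre's relation $EK'+E'K-KK'=\pi/2$, this equals $b/(2K)$. ∎

**Lemma 3.3.** *For $T\ge1$ and $\mu\in\mathcal M$, put $M_T(\mu)=\max(\|\mu\|,\max_{[0,T]}|f_\mu|)$. Then*
$$|f_\mu(Tw)|\le M_T(\mu)\,e^{Tv(w)}\qquad(w\in\mathbb C),\tag{10}$$
$$M_T(\mu)\le C\Bigl(\ell+\|\mu\|+T\int_0^T(|f_\mu|-\ell)_+\,ds\Bigr)\qquad(\ell\ge0),\tag{11}$$
*where $C$ depends only on $a$ and $b$. If $M_T(\mu_T)$ is bounded along a sequence $T\to\infty$, then the rescaled functions $\tau\mapsto f_{\mu_T}(T-\tau/(\kappa T))$ have a subsequence that converges locally uniformly to an element of $\mathcal E$.*

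*Proof.* Write $M=M_T(\mu)$ and assume $\mu\ne0$. The function $\log|f_\mu(Tw)|-Tv(w)$ is subharmonic in $\Omega$. It is bounded above because $h-v$ is bounded, and it is at most $\log M$ on $I\cup\Sigma$. The extended maximum principle [Ran95, Theorem 3.6.9], which allows the exceptional boundary point $\infty$, gives (10).

By (10) and Lemma 3.2(b),(c), we have $|f_\mu|\le CM$ within distance $1/T$ of $[0,T]$. Cauchy's estimate then gives $|f_\mu'|\le C_1TM$ on $[0,T]$, with $C_1\ge1$. Suppose $M>\max(\|\mu\|,4\ell)$. Then $|f_\mu|\ge M/2$ on a subinterval of $[0,T]$ of length $1/(2C_1T)$, so the integral in (11) is at least $M/(8C_1T)$. This proves (11).

Finally, $Tv(1-\tau/(\kappa T^2))\to\operatorname{Re}\sqrt{-\tau}$ locally uniformly. The last assertion follows from (10) and Montel's theorem. ∎

The next lemma shows that these bounds cannot be improved.

**Lemma 3.4.** *(a) Let $F\in\mathcal E$ and $0<\kappa_1<\kappa$. There is $c>0$ such that, for every large $T$, some $\mu\in\mathcal M$ satisfies $\|\mu\|\le e^{-cT}$, $|f_\mu(T)-F(0)|\le e^{-cT}$, and*
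$$|f_\mu(T-t)|\le|F(\kappa_1Tt)|+e^{-cT}\qquad(0\le t\le T).$$

*(b) Let $\eta>0$. For every large $T$, some $\mu\in\mathcal M$ satisfies $M_T(\mu)\le1$ and $f_\mu(2T)\ge e^{T(v(2)-3\eta)}$.*

*Proof.* We first prepare two tools, for $T\ge5$.

*Solving $\bar\partial$.* Let $\phi$ be smooth and supported in $|w|\le3$, with $|\phi|\le\beta e^{Tv}$. Hörmander's theorem [Hör90, Theorem 4.4.2], for the subharmonic weight $2(T-5)v$, gives a solution of $\bar\partial q=\phi$ with
$$\int_{\mathbb C}|q|^2e^{-2(T-5)v}(1+|w|^2)^{-2}\le\int_{\mathbb C}|\phi|^2e^{-2(T-5)v}\le C\beta^2.$$
The solution is smooth. On the disc $\mathsf D$ with centre $w$ and radius $r$, the Cauchy–Pompeiu formula gives $|q(w)|\le r^{-1}\|q\|_{L^2(\mathsf D)}+2r\sup_{\mathsf D}|\phi|$.

By Lemma 3.2(a), $v$ is uniformly continuous. Given $\eta>0$, choose $r\le1$ so that $v$ oscillates by at most $\eta$ on every such disc. Then
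$$|q(w)|\le C_\eta\,\beta\,e^{\eta T}(1+|w|)^2e^{(T-5)v(w)}.\tag{12}$$

*From entire functions to measures.* Let $g$ be entire with
$$|g(w)|\le\beta'(1+|w|)^3e^{(T-5)h(w)}.\tag{13}$$
Put $\Upsilon(w)=\bigl(\frac1{b-a}\int_a^be^{\alpha(w-1)}d\alpha\bigr)^5$. Then $|\Upsilon(w)|\le C(1+|w|)^{-5}e^{5h(w)}$, and so
$$|(\Upsilon g)(z/T)|\le C\beta'(1+|z|/T)^{-2}e^{h(z)}.$$
By the Paley–Wiener theorem, $(\Upsilon g)(z/T)=\int_a^be^{\alpha z}\varphi(\alpha)\,d\alpha$ for some $\varphi$. Fourier inversion gives $|\varphi|\le CT\beta'$. With $d\mu=\operatorname{Re}\varphi\,d\alpha$ we obtain
$$\|\mu\|\le CT\beta',\qquad f_\mu(Tw)=\Upsilon(w)\operatorname{Re}g(w)\quad(w\in\mathbb R).\tag{14}$$
Note that $0<\Upsilon\le1$ on $[0,1]$, $\Upsilon(1)=1$ and $\Upsilon(2)\ge1$.

*Proof of (a).* Choose $\kappa_2\in(\kappa_1,\kappa)$. By Lemma 3.2(c), there is $r\in(0,\frac14)$ such that $v(1+z)\ge\operatorname{Re}\sqrt{\kappa_2z}$ for $|z|\le2r$. Put
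$$\delta=\sqrt{\kappa_2}-\sqrt{\kappa_1},\qquad\psi(z)=\operatorname{Re}\sqrt{\kappa_1z}+\delta\operatorname{Re}z.$$
For $0<|z|<1$ we have $\operatorname{Re}z<\operatorname{Re}\sqrt z$. Hence $\psi(z)<v(1+z)\le h(1+z)$ for $0<|z|\le2r$. Also $\psi(0)<h(1)$. By compactness, there is $c>0$ with
$$\psi(z)\le v(1+z)-3c\quad(r\le|z|\le2r),\qquad\psi(z)\le h(1+z)-3c\quad(|z|\le2r).$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $|z|\le r$ and supported in $|z|\le2r$. Set
$$g_0(1+z)=\chi(z)\,F(-\kappa_1T^2z)\,e^{\delta Tz}.$$
The product of the last two factors is entire and bounded by $Ce^{T\psi(z)}$. So $\phi=\bar\partial g_0$ satisfies the hypothesis of the first tool with $\beta=Ce^{-3cT}$. Take $q$ from (12) with $\eta=c$.

The function $g=g_0-q$ is entire and satisfies (13) with $\beta'=Ce^{-2cT}$. On $[0,1]$ we have $v\le0$, so $|q|\le Ce^{-2cT}$ there. Moreover $g_0(1)=F(0)$, and $|g_0(1-t/T)|\le|F(\kappa_1Tt)|$ for $t\ge0$. Now (14) gives (a).

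*Proof of (b).* Let $\chi$ be a smooth cutoff equal to $1$ near $w=2$ and supported in a disc $|w-2|\le r<1$ on which $v\ge v(2)-\eta$. Put $g_0=e^{T(v(2)-3\eta)}\chi$. Apply (12) to $\phi=\bar\partial g_0/(w-2)$, for which $\beta=Ce^{-2\eta T}$.

Then $g=g_0-(w-2)q$ is entire, $g(2)=e^{T(v(2)-3\eta)}$, and
$$|g(w)|\le Ce^{-\eta T}(1+|w|)^3e^{(T-5)v(w)}.$$
Since $v\le h$ everywhere and $v\le0$ on $[0,1]$, (14) gives (b). ∎

We can now determine the feasible radius and the optimal cost.

**Theorem 3.5.** *Consider the scalar problem (3), with the constants (4) and (6). Then*
$$\lim_{T\to\infty}\kappa T R_T=\Lambda.$$
*If $\kappa T\bar x_T\to\xi\in(0,\Lambda)$, then*
$$\lim_{T\to\infty}\kappa T\,V_T(\bar x_T)=\Phi(\xi),\qquad\text{and}\qquad\xi\le\Phi(\xi)<\infty.$$

*Proof.* *The radius.* Let $F\in\mathcal E$ be integrable on $(0,\infty)$ with $F(0)=1$. Normalizing the measure of Lemma 3.4(a) and inserting it in (7) gives
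$$(1-e^{-cT})R_T\le\frac1{\kappa_1T}\int_0^\infty|F|+(\varepsilon+T)e^{-cT}.$$
Let $T\to\infty$, then $\kappa_1\uparrow\kappa$, and take the infimum over $F$. This gives $\limsup\kappa TR_T\le\Lambda$.

Conversely, choose $\mu_T$ within $T^{-2}$ of the infimum in (7). Since $R_T=O(1/T)$, inequality (11) with $\ell=0$ shows that $M_T(\mu_T)$ is bounded. Along a sequence realizing $\liminf\kappa TR_T$, Lemma 3.3 gives a limit $F\in\mathcal E$ with $F(0)=1$. By Fatou's lemma,
$$\Lambda\le\int_0^\infty|F|\le\liminf\kappa TR_T.$$

*The cost.* Proposition 3.1(b) applies for large $T$. Evaluating $D$ at the measure of Lemma 3.4(a) gives
$$\liminf\kappa TV_T(\bar x_T)\ge\xi F(0)-\frac\kappa{\kappa_1}\int_0^\infty(|F|-1)_+\qquad(F\in\mathcal E).$$
So the lower limit is at least $\Phi(\xi)$. The choice $F\equiv1$ shows that $\Phi(\xi)\ge\xi$.

Now let $\mu_T$ maximize $D$, and put $m_T=f_{\mu_T}(T)$. Since $D(\mu_T)\ge0$,
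$$\varepsilon\|\mu_T\|+\int_0^T(|f_{\mu_T}|-1)_+\,ds\le\bar x_Tm_T.\tag{15}$$
By (11) with $\ell=1$, it follows that $M_T(\mu_T)\le C(1+m_T)$.

Suppose $m_T\to\infty$ along a sequence. Lemma 3.3 applied to $\mu_T/m_T$ gives a limit $F\in\mathcal E$ with $F(0)=1$. Dividing (15) by $m_T$ and using Fatou's lemma yields $\int_0^\infty|F|\le\xi<\Lambda$, which contradicts (6).

Hence $m_T$ and $M_T(\mu_T)$ are bounded. Since $V_T(\bar x_T)\le\bar x_Tm_T$, the lower bound above shows that $\Phi(\xi)$ is finite. Along a sequence realizing the upper limit, Lemma 3.3 and Fatou's lemma give an $F\in\mathcal E$ with
$$\limsup\kappa TV_T(\bar x_T)\le\xi F(0)-\int_0^\infty(|F|-1)_+\le\Phi(\xi).\qquad∎$$

**Remark 3.6.** It follows that the longest feasible horizon is asymptotic to $\Lambda/(\kappa|\bar x|)$ as $\bar x\to0$. With the zero control it is only $b^{-1}\log(\varepsilon/|\bar x|)$. The tolerance $\varepsilon$ affects neither limit in Theorem 3.5.

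We turn to the shape of the optimal control.

**Theorem 3.7.** *Consider the scalar problem (3), with initial states $0<\bar x_T<R_T$ such that*
$$\frac1T\log\min(\bar x_T,\ R_T-\bar x_T)\to0.\tag{16}$$
*Let $u_T^*$, $N_T$, $S_T$ and $\mathsf W_T$ be as in Proposition 3.1. Then the following hold as $T\to\infty$.*

*(a) Each of $N_T/T$, $S_T/T$ and $\#\mathsf W_T/T$ converges to $\omega=\operatorname{agm}(b+a,b-a)/\pi$.*

*(b) For every closed interval $J\subset[0,1]$, the number of pulses that meet $\{t:1-t/T\in J\}$ is $T\int_J\rho+o(T)$.*

*(c) The last pulse ends at time $(1-\vartheta+o(1))T$.*

The proof has four steps. We bound the optimal switching function from above, show that it attains this bound at one point outside the horizon, deduce the distribution of its complex zeros, and convert this into a count of pulses.

*Proof.* By (16), Proposition 3.1(b) applies for large $T$. Let $\mu$ maximize $D$, and write $f=f_\mu$, $\bar x=\bar x_T$ and $V=V_T(\bar x)$.

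*Step 1: an upper bound.* Since $D(\mu)>0$, we have $f(T)>0$. From (7) and $D(\mu)\ge0$,
$$R_Tf(T)\le\varepsilon\|\mu\|+\int_0^T|f|\,ds\le\bar xf(T)+T.$$
Thus $f(T)\le T/(R_T-\bar x)=e^{o(T)}$. By (11), $M_T(\mu)\le e^{o(T)}$. By (10),
$$v_T(w):=\frac1T\log|f(Tw)|\le v(w)+o(1)\qquad\text{uniformly on }\mathbb C.\tag{17}$$
The terminal constraint at $\alpha=b$ gives $\bar x\le\varepsilon e^{-bT}+V$. Hence $V\ge\bar x/2$ for large $T$.

*Step 2: a lower bound at $w=2$.* Let $\nu=\bar x\delta_T+u_T^*(T-s)\,ds$, a measure on $[0,T]$. The terminal state is $X(\alpha)=\int e^{\alpha s}d\nu(s)$. Put
$$Q=\int\frac{e^{b(s-2T)}}{2T-s}\,d\nu(s).$$
For $\alpha\in[a,b]$, Fubini's theorem gives
$$\int\frac{e^{\alpha s}}{2T-s}\,d\nu(s)-Qe^{2T\alpha}=\int_\alpha^be^{2T(\alpha-\lambda)}X(\lambda)\,d\lambda.$$
Since $|X|\le\varepsilon$ on $[a,b]$, the right side has modulus at most $\varepsilon/(2T)$. Therefore
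$$\Bigl|Qf_{\tilde\mu}(2T)-\int\frac{f_{\tilde\mu}(s)}{2T-s}\,d\nu(s)\Bigr|\le\frac{\varepsilon\|\tilde\mu\|}{2T}\qquad\text{for all }\tilde\mu\in\mathcal M.\tag{18}$$

First take $\tilde\mu$ from Lemma 3.4(b). Since $\|\nu\|\le\bar x+T$, we get
$$|Q|\le Ce^{-T(v(2)-3\eta)}.$$

Next take $\tilde\mu=\mu$. The set $O=\{s\in[0,T]:|f(s)|>1\}$ has measure $V$. By (8), $\bar xf(T)=\varepsilon\|\mu\|+\int_O|f|$. Hence
$$\int\frac{f(s)}{2T-s}\,d\nu(s)=\frac{\varepsilon\|\mu\|}T+\int_O|f(s)|\,\frac{T-s}{T(2T-s)}\,ds\ge\frac{\varepsilon\|\mu\|}T+\frac{V^2}{4T^2},$$
where we used $\int_O(T-s)\,ds\ge V^2/2$. The first term on the right absorbs the error in (18), so
$$Qf(2T)\ge\frac{V^2}{4T^2}\ge e^{-o(T)}.$$
Combining this with the bound on $|Q|$ and letting $\eta\downarrow0$ gives $\liminf v_T(2)\ge v(2)$.

*Step 3: the complex zeros.* The subharmonic functions $v_T$ are locally uniformly bounded above, and $v_T(2)$ is bounded below. By the compactness theorem [Hör83, Theorem 4.1.9], every sequence $T\to\infty$ has a subsequence along which $v_T$ converges in $L^1_{\rm loc}$ to a subharmonic function $\tilde v$, with $\limsup v_T\le\tilde v$ everywhere.

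By (17), $\tilde v\le v$. By Step 2, $\tilde v(2)=v(2)$. The function $v$ is harmonic in the connected set $\Omega$, so the maximum principle gives $\tilde v=v$ in $\Omega$, hence almost everywhere. Thus $v_T\to v$ in $L^1_{\rm loc}$. Taking Laplacians, and counting zeros with multiplicity,
$$\frac1T\sum_{f(Tw)=0}\delta_w\longrightarrow\frac1{2\pi}\nabla^2v\qquad\text{vaguely.}\tag{19}$$

*Step 4: the pulses.* Let $N_T(J)$ be the count in (b). Between consecutive pulses of opposite signs, $f$ has a real zero. By Proposition 3.1(c), $f$ therefore has at least $N_T(J)-3$ zeros in $TJ$. So (19) gives
$$\limsup\frac{N_T(J)}T\le\int_J\rho.\tag{20}$$

For the reverse inequality we use the following classical bound [PS, Part III, Problem 206.2]. A nontrivial sum of $m$ exponentials with exponents in $[a,b]$ has at most $m-1+(b-a)H/\pi$ zeros in the strip $|\operatorname{Im}z|\le H$.

Here $m\le\#\mathsf W_T\le N_T+2$. For each $\eta>0$, the open strip $|\operatorname{Im}w|<\eta$ contains $I$. Taking $H=\eta T$ and using (19) and Lemma 3.2(d), we obtain
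$$\omega\le\liminf\frac{N_T}T+\frac{(b-a)\eta}\pi.$$
Let $\eta\downarrow0$ and use (20) with $J=[0,1]$. Then $N_T/T\to\omega$, and Proposition 3.1(c) gives the rest of (a).

Applying (20) to the closures of the components of $[0,1]\setminus J$ and subtracting from the total gives (b).

Finally, fix a small $\eta>0$. By (17) and Lemma 3.2(b), $|f|<1$ on $[0,(\vartheta-\eta)T]$ for large $T$. So the control is off after time $(1-\vartheta+\eta)T$. By (b) with $J=[\vartheta,\vartheta+\eta]$, some pulse ends no earlier than $(1-\vartheta-\eta)T$. This proves (c). ∎

**Remark 3.8.** Condition (16) holds if $\bar x_T/R_T$ is a constant in $(0,1)$, and also if $\bar x_T=T^{-m}$ with $m>1$. Negative initial states are covered by symmetry. In the first case, the total active time has order $1/T$ and is divided among about $\omega T$ pulses, so the mean pulse width has order $T^{-2}$. For a known pole, a single pulse is optimal.

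### §3.2. Higher dimensions

Polynomial decay of the feasible set is not special to first-order plants or to real poles. Let $\Gamma$ be the set of controllable unstable eigenvalues of (1). That is, $\lambda\in\Gamma$ if $\operatorname{Re}\lambda>0$ and there are $\alpha\in\mathsf P$ and a complex unit row vector $y$ with $yA(\alpha)=\lambda y$ and $yB(\alpha)\ne0$.

**Theorem 3.9.** *Consider (1) with the data (1-a)–(1-c). Suppose that, for some $j\ge1$, the vectors $e_i=A(\alpha)^{i-1}B(\alpha)$, $1\le i\le j$, do not depend on $\alpha$. For $r\in\mathbb R^j$, put $\bar x=\sum_ir_ie_i$ and $|r|_T=\max_i|r_i|T^i$. There are constants $c,C,T_0$ such that the following hold for all $T\ge T_0$ and all $r$.*

*(a) If $|r|_T\le c$, then $\bar x\in\mathbb X_T$ and $V_T(\bar x)\le C/T$.*

*(b) If $\Gamma$ contains a nondegenerate arc and $\bar x\in\mathbb X_T$, then $|r|_T\le C$.*

*Proof.* The terminal state is $x(T;\alpha)=e^{A(\alpha)T}\,Y(A(\alpha))B$, where $Y$ is the entire function
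$$Y(\lambda)=\sum_{i=1}^jr_i\lambda^{i-1}+\int_0^Te^{-\lambda t}u(t)\,dt.$$

(a) Put $\beta=\max(1,\max_{\mathsf P}\|A\|)$, $n=\lceil4\beta T\rceil$ and $\ell=T/(4n^2)$. Then $\ell$ has order $1/T$, and $n\ge j$ for large $T$. We look for a control with $\|u\|_1\le\ell$ such that
$$\int_0^Tq\,u\,dt=\sum_{i=1}^j(-1)^ir_i\,q^{(i-1)}(0)\qquad\text{for all real polynomials }q\text{ of degree at most }n.\tag{21}$$

Markov's inequality on $[0,T]$ reads $\|q'\|_\infty\le\|q\|_\infty/(2\ell)$. It has two consequences. First, if $|r|_T\le c$ with $c$ small, the right side of (21) is at most $\ell\|q\|_\infty/2$. Second, $|q|\ge\|q\|_\infty/2$ on a subinterval of length $\ell$, so some control with $\|u\|_1\le\ell$ makes the left side at least $\ell\|q\|_\infty/2$. Separation of compact convex sets in finite dimensions now gives a single such control that satisfies (21) for all $q$.

By Lyapunov's convexity theorem, there is a set $O$ of measure $\|u\|_1$ such that $\mathbf 1_O\operatorname{sgn}u$ has the same moments as $u$ up to degree $n$. We may therefore assume $\|u\|_0\le\ell$.

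By (21), the Taylor coefficients of $Y$ vanish up to degree $n$. Hence
$$\|x(T;\alpha)\|\le\ell\,\|B\|\,e^{\beta T}\sum_{m>n}\frac{(\beta T)^m}{m!}\le\ell\,\|B\|\,e^{5\beta T}4^{-n}.$$
This tends to $0$ because $4\log4>5$. Since $0$ is interior to $\mathsf C$, (a) follows.

(b) Let $\Gamma_\delta$ be the compact subset of $\Gamma$ defined by the stronger conditions $\operatorname{Re}\lambda\ge\delta$ and $|yB|\ge\delta$. An arc is not a countable union of compact polar sets. So $Z=\{1/\lambda:\lambda\in\Gamma_\delta\}$ is nonpolar for some $\delta>0$. Let $u$ be feasible. From $y\,x(T;\alpha)=e^{\lambda T}Y(\lambda)\,yB$ we get $|Y|\le Ce^{-\delta T}$ on $\Gamma_\delta$.

On the half-plane $\mathsf H=\{\operatorname{Re}\zeta>1/T\}$, which contains $Z$ for large $T$, consider
$$g(\zeta)=(T\zeta)^{-2}\,Y(1/\zeta).$$
For $\lambda=1/\zeta$ we have $|\lambda|\le T$ and $1/\operatorname{Re}\lambda\le T|\zeta|^2$. Hence
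$$|g|\le m:=\frac{j|r|_T+1}T\ \text{ on }\mathsf H,\qquad|g|\le me^{-\delta T}\ \text{ on }Z\text{ for large }T.$$

Let $\sigma$ be the equilibrium probability measure of $Z$. Its Green potential in $\mathsf H$ is
$$U(\zeta)=\frac12\int\log\Bigl(1+\frac{4(\operatorname{Re}\zeta-1/T)(\operatorname{Re}\zeta'-1/T)}{|\zeta-\zeta'|^2}\Bigr)d\sigma(\zeta').$$
By Frostman's theorem [Ran95, Theorem 3.3.4], $\int\log|\zeta-\zeta'|^{-1}d\sigma(\zeta')$ is bounded above. So $0\le U\le C_0$, with $C_0$ independent of $T$. The function $U$ is harmonic off $Z$, and it tends to $0$ on $\partial\mathsf H$ and at infinity. The maximum principle on $\mathsf H\setminus Z$ gives
$$|g|\le m\,e^{-\delta TU/C_0}.$$

Fix $L\ge2$. For $T\ge T_0(L)$ and $\zeta\in[L/T,2L/T]$ we have $U(\zeta)\ge cL/T$, with $c$ independent of $L$. Therefore, for $\lambda\in[T/(2L),T/L]$,
$$\Bigl|\sum_ir_i\lambda^{i-1}\Bigr|\le\frac{2L}T+4L^2e^{-c_1L}\,\frac{j|r|_T+1}T.$$
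All norms on polynomials of degree less than $j$ are equivalent. After rescaling this interval to $[\frac12,1]$, it follows that the maximum of the left side is at least $c_2L^{1-j}|r|_T/T$. Neither $c_1$ nor $c_2$ depends on $L$. Choose $L$ so large that $4jL^2e^{-c_1L}\le c_2L^{1-j}/2$. Then $|r|_T\le C$. ∎

With one real unstable mode, the sharp constants survive.

**Corollary 3.10.** *Consider (1) with the data (1-a)–(1-c) and constant $B$. Suppose each $A(\alpha)$ has exactly one eigenvalue $\lambda(\alpha)$ in the closed right half-plane, and that this eigenvalue is algebraically simple and controllable. Suppose also that $\lambda(\mathsf P)=[a,b]$ with $0<a<b$. Let $\kappa Tr_T\to\xi>0$.*

*If $\xi>\Lambda$, then $r_TB\notin\mathbb X_T$ for large $T$. If $\xi<\Lambda$, then $r_TB\in\mathbb X_T$ for large $T$, and $\kappa TV_T(r_TB)\to\Phi(\xi)$.*

*Proof.* Let $\Pi_\alpha$ be the spectral projection for $\lambda(\alpha)$. By continuity and compactness, $\|\Pi_\alpha\|$ is bounded, $\|\Pi_\alpha B\|$ is bounded away from $0$, and $e^{A(\alpha)t}(\mathrm{Id}-\Pi_\alpha)$ is bounded uniformly in $\alpha$ and $t\ge0$. Let $X_u$ be the scalar terminal state from $r_T$. Then
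$$\Pi_\alpha x(T;\alpha)=X_u(\lambda(\alpha))\,\Pi_\alpha B,\qquad\|(\mathrm{Id}-\Pi_\alpha)x(T;\alpha)\|\le C(|r_T|+\|u\|_1).$$

So every feasible control for (1) is feasible for (3) with a fixed large $\varepsilon$. Conversely, let $\xi<\Lambda$. The optimal control for (3) with a fixed small $\varepsilon$ has $\|u\|_1=O(1/T)$, and is therefore feasible for (1) when $T$ is large. The limits in Theorem 3.5 do not depend on $\varepsilon$, which proves both assertions. ∎

## §4. Discussion and examples

The table evaluates the formulas (4) for three intervals.

| $[a,b]$ | $\kappa$ | pulses per unit time $\omega$ | final off fraction $\vartheta$ |
|---|---|---|---|
| $[1,\,2]$ | 7.928 | 0.593 | 0.259 |
| $[0.9,\,1.1]$ | 2.199 | 0.271 | 0.465 |
| $[0.99,\,1.01]$ | 1.336 | 0.167 | 0.666 |

As $b\downarrow a$, we have $\kappa\sim8a^2/\log\frac a{b-a}$ and $\omega\sim a/\log\frac a{b-a}$. In the long-horizon limit, better identification of the pole therefore helps only logarithmically.

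No fixed finite set of scenarios detects this behaviour. Finitely many distinct poles form a controllable system, so a fixed interval of initial states can be steered exactly to zero by time $1$. That interval is feasible for these scenarios at every later horizon, whereas $R_T\to0$.

For the inverted pendulum $\ddot y=\alpha y+u$ with $\alpha\in[a^2,b^2]$, Theorem 3.9 applies with $j=2$. The whole feasible set is comparable to the box $|y(0)|\le T^{-2}$, $|\dot y(0)|\le T^{-1}$. By Corollary 3.10, the largest feasible initial velocity from the upright position is asymptotic to $\Lambda/(\kappa T)$. Theorem 3.9 with $j=2$ also covers the unstable spring–mass–damper of [GK26], provided only its stiffness is uncertain and its target is replaced by one satisfying (1-c).

The assumption that the input vector is known cannot simply be dropped. Suppose $(A,B)$ and $(A,\beta B)$ both belong to the family, with $\beta\ne1$. Then feasibility forces $(\beta-1)e^{AT}\bar x\in\beta\mathsf C-\mathsf C$, so the unstable component of $\bar x$ must be exponentially small. The results also rely on the model (1), in which the initial state is exact, the parameter is constant in time, and there is no disturbance.

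## §5. Conclusion

For a scalar plant with an unstable pole in an interval, we found the leading asymptotics of the feasible set, the hands-off cost, the number and distribution of pulses, and the number of scenarios needed for exactness. In higher dimensions we obtained the order of the feasible set along parameter-independent input directions, and sharp constants for one real unstable mode. Sharp constants for complex unstable eigenvalues, and pulse counts beyond the scalar case, remain open.

## References

[BCR10] K. Beauchard, J.-M. Coron, P. Rouchon, *Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations*, Comm. Math. Phys. 296 (2010).

[DGT21] F. Dai, D. Gorbachev, S. Tikhonov, *Estimates of the asymptotic Nikolskii constants for spherical polynomials*, J. Complexity 65 (2021); arXiv:1907.03832.

[DOM26] O. Dalin, A. Ovseevich, M. Margaliot, *On the asymptotic switching density in time-optimal control of linear systems*, arXiv:2609.07431.

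[GADNC26] S. Ganguly, A. Aravind, S. Das, M. Nagahara, D. Chatterjee, *Sparse robust optimal control in continuous-time: a computationally viable approach*, arXiv:2607.11827.

[GK26] S. Ganguly, K. Kashima, *Robust maximum hands-off optimal control: existence, maximum principle, and $L^0$-$L^1$ equivalence*, arXiv:2601.07256.

[Gor26] D. V. Gorbachev, *The Nikolskii constant in arbitrary dimension*, arXiv:2608.22578.

[GRR26] F. Gonçalves, D. Radchenko, A. P. Ramos, *The Hörmander–Bernhardsson function in higher dimensions*, arXiv:2608.22198.

[Hör83] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[Hör90] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[HS14] U. Helmke, M. Schönlein, *Uniform ensemble controllability for one-parameter families of time-invariant linear systems*, Systems Control Lett. 71 (2014).

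[IN25] T. Ikeda, M. Nagahara, *Sparse optimal control for infinite-dimensional linear systems with applications to graphon control*, arXiv:2507.18030.

[KBN18] M. Kishida, M. Barforooshan, M. Nagahara, *Hands-off control for discrete-time linear systems subject to polytopic uncertainties*, IFAC-PapersOnLine 51(23) (2018), 355–360.

[LL15] E. Levin, D. Lubinsky, *$L_p$ Christoffel functions, $L_p$ universality, and Paley–Wiener spaces*, J. Anal. Math. 125 (2015).

[Lue69] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, 1969.

[NQN16] M. Nagahara, D. E. Quevedo, D. Nešić, *Maximum hands-off control: a paradigm of control effort minimization*, IEEE Trans. Automat. Control 61 (2016).

[PS] G. Pólya, G. Szegő, *Problems and Theorems in Analysis I, II*, Springer, 1972 and 1976.

[Ran95] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[SN20] N. Sakamoto, M. Nagahara, *The turnpike property in the maximum hands-off control*, Proc. 59th IEEE Conference on Decision and Control, 2020.

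[ST97] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[Vin05] R. B. Vinter, *Minimax optimal control*, SIAM J. Control Optim. 44 (2005).
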